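\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RCF}{R_{\text{CF}}}
\newcommand{\CMAC}{C_{\text{MAC}}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the Capacity of the Phase-Fading Mesh Network with Powerful Relays, to All Orders in the Relay Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
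We study the Gaussian mesh network with one source, one destination, and any fixed number $K$ of full-duplex relays of power $P$, all in one band. Ong and Motani found the limit of its capacity as $P\to\infty$. We determine the capacity at large but finite $P$, up to a remainder smaller than every power of $1/P$. We assume i.i.d.\ uniform phase fading known only at the receiving end of each link, and nonzero gains on the links that leave the source or enter the destination. The gains between relays are arbitrary, and the relays may use any causal strategy. Our approach is to bound the rate of every code by the error with which the destination estimates a sufficient statistic, and then to show that unknown phases prevent the relays from computing this statistic over the air. We find that, for all large $P$, the capacity exceeds an explicit compress-and-forward rate by at most $\exp(-cP^{1/(4K)})$, where $c>0$ depends on the network. In particular, the capacity lies below the cut-set bound by an amount of order $P^{-1/K}$, whose coefficient we obtain exactly.
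\end{abstract}

\section{Introduction}

In a wireless mesh network, a client with little power is helped by routers with much more. Ong and Motani \cite{OM} modeled one client--gateway pair as a multiple relay channel with powerful relays, and called it the single source multiple relay single destination (SSMRSD) mesh network. They proved that compress-and-forward \cite{CE,KGG} approaches the cut-set bound as the relay powers tend to infinity. In that limit the destination effectively sees all the relay observations, so the limit does not tell us how finite relay power should be used. The relays interfere at the destination and overhear one another. They also know the codebook, and could decode parts of the message, pool their observations, or combine them over the air. The question is whether any of this does better than compression.

We answer this question for large relay power in the ergodic phase-fading model of Kramer \emph{et al.}\ \cite{KGG}, which describes transmitters that cannot track the phases of their outgoing links. This differs from \cite{OM}, where the gains are fixed, and our result depends on the difference.

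Let the source have unit power and each of the $K$ relays power $P$. Let $b$, $a_k$ and $h_k$ be the source--destination, source--relay and relay--destination amplitude gains, all positive, and put $s=b^2+\sum_k a_k^2$. Let $\delta$ be the unique root in $(0,(1+s)/K)$ of
\begin{equation}\label{eq:delta}
1+s-K\delta=\Big(1+b^2+P\sum_{k=1}^K h_k^2\Big)\prod_{k=1}^K\frac{\delta}{a_k^2},
\qquad\text{and put}\qquad \RCF=\log(1+s-K\delta).
\end{equation}
We prove that, whatever the gains between the relays, the capacity $\mathcal C$ satisfies
\[
\RCF\le\mathcal C\le\RCF+\exp\big(-cP^{1/(4K)}\big)\qquad\text{for all }P\ge P_0,
\]
where $c>0$ and $P_0$ depend on $K$ and the gains. We do not determine whether the remainder is zero.

Our contributions are the following.
\begin{enumerate}
\item We bound the rate of an arbitrary code by the error in estimating a sufficient statistic (Theorem~\ref{thm:est}). This step does not use fading.
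\item We show that under phase fading this error is essentially no smaller than with separate quantization at the relays, even when the relays hear each other (Theorem~\ref{thm:ent}).
\item We deduce the capacity estimate above (Theorem~\ref{thm:cap}), and with it the exact leading term of the gap to the cut-set bound (Corollary~\ref{cor:gap}).
\end{enumerate}

Earlier capacity theorems for this model rest on the cut-set bound. Kramer \emph{et al.}\ \cite{KGG} proved that decode-and-forward meets it when the relays are near the source. For relays near the destination they obtained optimality only in the limit. For general Gaussian networks the capacity is known within a gap that does not vanish with $P$ \cite{ADT,NNC}. Converses below the cut-set bound were given for one relay by Wu \emph{et al.}\ \cite{WBO}, Liu and \"Ozg\"ur \cite{LO}, and El Gamal \emph{et al.}\ \cite{EGN}, and for two relays with noiseless links by G\"und\"uz \emph{et al.}\ \cite{GLL}. The bound of \cite{EGN} does not match compress-and-forward to first order even for one relay with a noiseless link. As the link rate grows, the gap to the cut-set bound given by \cite[Proposition 2]{EGN} is only a fraction $b^2/(1+s)$ of the compress-and-forward gap. A general single-relay formula was proposed in \cite{Pon}, but see the counterexample in \cite{Shiu}. Rates of the form \eqref{eq:delta} are familiar from the Gaussian CEO problem \cite{Ooh} and from reception through relays that have separate links and do not know the codebook \cite{SSSK}. We make neither of these assumptions.

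Several ideas in the proof come from earlier work. In Theorem~\ref{thm:est} we gradually exchange one observation for another, in the spirit of the auxiliary variables of \cite{EGN} and the semigroup argument of \cite{LO}, using the calculus of \cite{GSV,PV,PP}. That unknown channels prevent signal alignment is the theme of Davoodi and Jafar \cite{DJ}; we need a mean-square form of this fact and prove it by a different method. Lemma~\ref{lem:dec} uses the dyadic decomposition of Li and El Gamal \cite{LE}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:tools} two lemmas on unknown phases. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:ach} the achievable rate. They are combined in Section~\ref{sec:cap}. Section~\ref{sec:power} discusses the effect of the relay power, and Section~\ref{sec:concl} concludes.

\section{Channel Model}\label{sec:model}

Signals are complex and logarithms are natural. At time $i$, relay $k\in\R=\{1,\dots,K\}$ and the destination receive
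\begin{subequations}
\begin{align}
Y_{k,i}&=a_kX_i+\sum_{l\ne k}G_{kl,i}X_{l,i}+Z_{k,i},\\
Y_i&=bX_i+\Phi_i+Z_{0,i},\qquad \Phi_i=\sum_{k}H_{k,i}X_{k,i}.
\end{align}
\end{subequations}
The noises are i.i.d.\ $\mathcal{CN}(0,1)$. The moduli $|G_{kl,i}|=g_{kl}\ge0$ and $|H_{k,i}|=h_k>0$ are fixed, and $a_k,b>0$. The phases are uniform and independent across links and time, and independent of the noises and the message. Each node knows only the phases of its incoming links. Hence $X_{k,i}$ is a function of the past values of $Y_k$ and of the $k$th row of $G$, and the destination knows $H$. The source links may fade as well, since each receiver can rotate that phase away. There is no feedback to the source or from the destination.

The expected power, averaged over the block, is at most $1$ at the source and at most $P$ at each relay. Unequal relay powers in fixed proportions can be absorbed into the gains. The capacity $\mathcal C$ is defined with vanishing average error probability.

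For a code of length $n$ we drop the time index to denote whole sequences, and write $Z=(Z_1,\dots,Z_K)$ and $X_\R=(X_1,\dots,X_K)$. In the converse, any private randomness of the relays is revealed to the destination along with $H$, and is suppressed in the notation. We may also assume that the relay inputs are bounded. Indeed, for a fixed code, truncating them at a high level changes the error probability and the powers arbitrarily little, and our final bound is continuous in $P$.

By Fano's inequality it suffices to bound
\[
R_n=\tfrac1n I(X;Y|H).
\]
Since $H$ is independent of all the inputs, the terms of $Y_i$ are uncorrelated. Therefore $I(X,Z,G;Y|H)\le n\CMAC$, that is,
\begin{equation}\label{eq:mac}
\tfrac1n I(Z,G;Y|X,H)\le\CMAC-R_n,\qquad \CMAC=\log\Big(1+b^2+P\sum_kh_k^2\Big).
\end{equation}
Throughout, $c$, $C$ and $\ell_0$ denote positive constants that depend only on $K$ and the gains, and may change from line to line. The letter $N$, with or without marks, denotes independent standard complex Gaussian noise.

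\section{Estimation and Random Phases}\label{sec:tools}

For random vectors in $\mathbb C^n$ put $\langle U,W\rangle=\frac1n\E\re\sum_iU_i\overline{W_i}$, $\|U\|^2=\langle U,U\rangle$, and $\mmse(U|\F)=\|U-\E[U|\F]\|^2$. For scalars, $\Var$ and $\Cov$ denote the (random) conditional variance and covariance given the observations in question. Differential entropy is written $\ent$. We use three standard facts.

\begin{itemize}
\item[(F1)] Let $U_\theta$ be a linear function of a fixed random vector, smooth in $\theta$, let $\mathcal S$ be side information, and let $\F=(\mathcal S,U_\theta+N)$. The derivative of $\frac1nI(U_\theta;U_\theta+N|\mathcal S)$ is $2\langle U_\theta-\E[U_\theta|\F],\partial_\theta U_\theta\rangle$. For $U_t=\sqrt t\,U$ it equals $\mmse(U|\F)$ \cite{GSV,PV}.
\item[(F2)] If $\mmse(U|\F)=v$, then $\mmse(U|\F,\sqrt r\,U+N)\le v/(1+rv)$ by linear estimation. Also $v\ge\exp(\ent(U|\F)/n)/(\pi e)$.
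\item[(F3)] If $0\le W_m\le s_m\E[|N_m|^2|\F]$ for $m=1,2$, with scalar $N_m$, then for all $\ell>0$,
\[
\E[W_1W_2]\le2s_1\big(\ell\,\E W_2+s_2e^{-\ell}\big).
\]
To see this, use $|N_1|^2\le2\ell+(|N_1|^2-2\ell)_+$ and the Jensen and Cauchy--Schwarz inequalities.
\end{itemize}

The first lemma exploits the fact that the derivative of a periodic function has mean zero. We write $\jj=\sqrt{-1}$.

\begin{lem}\label{lem:phase}
Let $\xi$ be a complex random vector with all moments finite. We observe $B_\theta\xi+N$ and some side information, whose joint law with $\xi$ does not depend on $\theta$. Let $B_\theta$ be smooth and $2\pi$-periodic, with $\partial_\theta|B_\theta\xi|^2=2\re(\overline{L_1}\,\jj L_2)$ for scalar linear forms $L_1,L_2$ in $\xi$ that are also smooth and periodic in $\theta$. If $\theta$ is uniform and known to the observer, then
\[
\big|\E\re\Cov(\partial_\theta L_1,\jj L_2)+\E\re\Cov(L_1,\jj\,\partial_\theta L_2)\big|\le4\,\E[\Var L_1\Var L_2].
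\]
\end{lem}

\emph{Proof:} Use real coordinates, and put $L_3=\jj L_2$ and $\Gamma=2B_\theta^{\mathsf T}B_\theta$. Let $\Sigma$ be the conditional covariance matrix of $\xi$. By \cite[Theorem 2]{PP}, $\partial_\theta\E\Sigma=-\E[\Sigma\,\Gamma'\,\Sigma]$, and by assumption $\Gamma'=2(L_1^{\mathsf T}L_3+L_3^{\mathsf T}L_1)$. The derivative of the periodic function $\E\re\Cov(L_1,L_3)=\E\tr(L_1\Sigma L_3^{\mathsf T})$ therefore consists of the two terms in the statement, minus
\[
2\,\E\big[\tr(\Sigma_{11}\Sigma_{33})+\tr(\Sigma_{13}\Sigma_{13})\big],\qquad\Sigma_{mm'}=L_m\Sigma L_{m'}^{\mathsf T}.
\]
Each trace is at most $\Var L_1\Var L_2$ in modulus. Now average over $\theta$. \eop

The second lemma will be used to make the relays conditionally independent. It concerns one time instant. Fix $H\in\mathbb C^K$ with $|H_k|=h_k$. For $z,\Delta\in\mathbb C^K$ and a matrix $G$ with zero diagonal and $|G_{kl}|=g_{kl}$, put
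\begin{equation}\label{eq:Psi}
\tilde z=z+G\Delta,\qquad \Psi=\exp\big(2\re(\tilde z^*G\Delta)-|G\Delta|^2-2|H^{\mathsf T}\Delta|^2\big).
\end{equation}
Let $w_k$ consist of $\tilde z_k$, $\Delta_k$ and the phases in row $k$ of $G$. Then $\Psi$ is a function of $w=(w_1,\dots,w_K)$.

\begin{lem}\label{lem:dec}
For $\ell\ge\ell_0$ there are probability kernels $\pi_1(o|w)$ and $\pi_0(o|z,G)$ on a countable set, with $\pi_0$ not depending on $H$, such that:
\begin{enumerate}
\item[(i)] For each $o$, $\Psi(w)\pi_1(o|w)$ is a product of nonnegative functions of the individual $w_k$.
\item[(ii)] The average $\bar\pi(o)$ of $\pi_0(o|z,G)$ over independent uniform phases does not depend on $z$.
\item[(iii)] For every joint law of $(z,G,\Delta)$ with $z\sim\mathcal{CN}(0,I)$,
\[
\E\,D\big(\pi_1(\cdot|w)\,\|\,\pi_0(\cdot|z,G)\big)\le C\ell^2\big(\E|\Delta|^2+e^{-\ell}\big).
\]
The same bound holds if $H$ is random and arbitrarily dependent on $(z,G,\Delta)$.
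\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app}. What matters is that the cost in (iii) is quadratic in $\Delta$, although $\Psi$ varies to first order in $\Delta$.

\section{Capacity Upper Bounds}\label{sec:upper}

Fix a code. Put $\alpha=\sum_ka_k^2$ and
\[
A=\sum_ka_k(a_kX+Z_k),\qquad V=A-b\Phi.
\]
Then $bY+V$ is the statistic that a receiver holding all $K+1$ antennas would form, so $V$ is what the destination lacks. For $p\in[1,2]$ and $t\ge0$ define
\[
\G(p,t)=\big(X,\ H,\ \sqrt p\,\Phi+N,\ \sqrt t\,V+N'\big).
\]
Note that $\G(1,0)$ is equivalent to $(X,H,Y)$, and that $\G(p,t)$ is a degraded version of $\G(p',t')$ when $p\le p'$ and $t\le t'$. Let $v(p,t)$, $v_A(p,t)$ and $v_\Phi(p,t)$ be the $\mmse$ of $V$, $A$ and $\Phi$ given $\G(p,t)$. Let
\[
J(p,t)=\tfrac1n\big[I(Z,G;\G(p,t))-I(Z,G;\G(1,0))\big].
\]
By (F1), $\partial_pJ=v_\Phi$ and $\partial_tJ=v$. Finally, put $\bar v_\nu(t)=\nu/(1+t\nu)$. This is the value of $v$ when the error in $V$ is white and Gaussian with variance $\nu$.

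\subsection{A Bound in Terms of Estimation Errors}

\begin{thm}\label{thm:est}
There are $\eta\in(0,1/4]$ and $c>0$, depending only on $s$ and $b$, with the following property. For every code and every $\nu\in(0,\eta]$ such that $v(2,1/\eta)\ge\bar v_\nu(1/\eta)$,
\begin{equation}\label{eq:est}
R_n\le\log(1+s-\nu)-c\int_0^1\big[v(1+t,t)-\bar v_\nu(t)\big]\,dt.
\end{equation}
\end{thm}

\emph{Proof:} We require $\eta$ to be small, in terms of $s$ and $b$, at finitely many places. By (F2) and the hypothesis,
\begin{equation}\label{eq:vlow}
v(p,t)\ge v(2,t)\ge\bar v_\nu(t)\qquad(1\le p\le2,\ 0\le t\le1/\eta).
\end{equation}

\emph{Step 1: Auxiliary observations.} Let $T_\sigma=\sigma X+\sqrt\sigma N$, and measure the non-Gaussianity of the codebook by
\[
\phi(\sigma)=1+\sigma-(1+\sigma)^2\mmse(X|T_\sigma)\ge0.
\]
For $\sigma'\le\sigma$ we can write $T_\sigma=T_{\sigma'}+(\sigma-\sigma')X+\sqrt{\sigma-\sigma'}N'$. This gives
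\begin{equation}\label{eq:phi}
\mmse\big((1+\sigma)X-T_\sigma\,\big|\,T_{\sigma'}\big)=1+\sigma-\phi(\sigma').
\end{equation}
In particular $\phi$ is nondecreasing.

For $\tau\in[b^2/2,b^2]$ and $u\ge0$ define
\begin{gather*}
B=\tau X+\sqrt\tau N_2,\qquad T=A+\eta X+\sqrt\eta N_1+B,\\
U=V+\eta X+\sqrt\eta N_1+N_3/\sqrt u,\qquad\F=(H,\ b\Phi+B,\ U),
\end{gather*}
where $U$ is absent if $u=0$. Let $f(\tau,u)=\frac1nI(X;\F)$, so that $f(b^2,0)=R_n$.

The vector $T$ is a copy of $T_\sigma$ with $\sigma=\alpha+\eta+\tau$; we put $S=1+\sigma$. It is a sufficient statistic for the observations $a_kX+Z_k$, $\eta X+\sqrt\eta N_1$ and $B$. Hence $X\to T\to\F$ is a Markov chain, and $f\le\log S$. Moreover $\F$ determines $T+N_3/\sqrt u$, which is a multiple of $T_{\sigma_u}$ with $\sigma_u=\sigma^2/(\sigma+1/u)\ge\sigma-1/u$. So \eqref{eq:phi} gives
\begin{equation}\label{eq:key}
\mmse(SX-T|\F)\le S-\phi(\sigma_u).
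\end{equation}

Put $\kappa=1/(1+u\eta)$ and $t=u\kappa$, so that $dt=\kappa^2du$. Regressing $\sqrt\eta N_1$ on $\sqrt\eta N_1+N_3/\sqrt u$, we find
\begin{equation}\label{eq:rep}
T=(\text{a function of }X,\F)+\kappa V+N^\perp,
\end{equation}
where $N^\perp$ is white Gaussian of variance $\eta\kappa$, independent of $(X,V,\F)$. Define
\[
q=\mmse(T|X,\F),\qquad q_0=\eta+\nu,\qquad\bar q=\frac{q_0}{1+uq_0}.
\]
Then $q=\eta\kappa+\kappa^2v(b^2/\tau,t)$ and $\bar q=\eta\kappa+\kappa^2\bar v_\nu(t)$, so by \eqref{eq:vlow},
\begin{equation}\label{eq:qq}
q-\bar q=\kappa^2\big[v(b^2/\tau,t)-\bar v_\nu(t)\big]\ge0.
\end{equation}

Let $x=X-\E[X|\F]$ and $y=\E[T|X,\F]-\E[T|\F]$. Write $nf$ as the information in $\F$ about the noiseless signals, minus the same information given $X$, and apply (F1) to both terms. This yields
\[
\partial_uf=\|y\|^2,\qquad
\partial_\tau f=\|x\|^2-\frac{b^2}{\tau^2}\big[\mmse(\Phi|\F)-\mmse(\Phi|X,\F)\big]\le\|x\|^2.
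\]
We follow the quantity $D=f-\log(S-\bar q)$. It equals $R_n-\log(1+s-\nu)$ at $(\tau,u)=(b^2,0)$, and $\limsup_{u\to\infty}D\le0$ for each $\tau$.

\emph{Step 2: Exchanging $\tau$ for $u$.} Let $\omega=b^2/(8(2+s))$ and $S_0=1+s+\eta$. Move along the curve $S=S_0/(1+uq_0)$ for $0\le uq_0\le4\omega$. On this curve,
\[
b^2-\tau\le S_0q_0u\le\frac{b^2}2,\qquad\frac{d\tau}{du}=-S\bar q,\qquad\frac d{du}\log(S-\bar q)=-\bar q,
\]
and $\mu=\bar q/(S-\bar q)=q_0/(1+s-\nu)$ is constant.

By orthogonality, the left side of \eqref{eq:key} equals $\|Sx-y\|^2+q$. The Cauchy--Schwarz inequality gives
\[
S^2\|x\|^2\le\frac S{S-\bar q}\|Sx-y\|^2+\frac S{\bar q}\|y\|^2,
\]
and hence $S\bar q\|x\|^2\le\mu(S-q-\phi(\sigma_u))+\|y\|^2$. Therefore
\begin{equation}\label{eq:steep}
\frac{dD}{du}\ge\|y\|^2-S\bar q\|x\|^2+\bar q\ge\mu\big(q-\bar q+\phi(\sigma_u)\big).
\end{equation}

Let $\sigma^*$ be the value of $\sigma$ at $uq_0=3\omega$. For $uq_0\in[\omega,2\omega]$ and small $\eta$ we have $\sigma_u\ge\sigma^*+\omega/2-q_0/\omega\ge\sigma^*$. For $t\le1$ and small $\eta$ we have $u\le2t\le3\omega/q_0$ and $b^2/\tau\le1+4S_0q_0t/b^2\le1+t$. Integrate \eqref{eq:steep} up to any $u_1$ with $u_1q_0\in[3\omega,4\omega]$, and use \eqref{eq:qq}:
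\begin{equation}\label{eq:leg1}
R_n-\log(1+s-\nu)\le D(u_1)-\frac{\omega\,\phi(\sigma^*)}{1+s}-\frac\eta{1+s}\int_0^1\big[v(1+t,t)-\bar v_\nu(t)\big]dt.
\end{equation}
It remains to find such a $u_1$ with $D(u_1)\le\omega\phi(\sigma^*)/(1+s)$.

\emph{Step 3: Increasing $u$ at fixed $\tau$.} From the point reached at $u_1$, hold $\tau$ fixed and let $u\to\infty$. Now $dD/du=\|y\|^2-\bar q^2/(S-\bar q)$. Put
\[
x_1=X-\E[X|T],\qquad m=\|x_1\|^2=\frac1S-\frac{\phi(\sigma)}{S^2},\qquad w=T-\E[T|\F].
\]
By the Markov chain, $x_1$ is orthogonal to all functions of $(T,\F)$.

Let $\rho=-\nabla_{\overline T}\log p(T|\F)$ and $F=\|\rho\|^2$. We have $p(T|X,\F)\propto p(T|\F)\,p(X|T)$ and $\nabla_{\overline T}\log p(X|T)=x_1$. Together with \eqref{eq:rep}, this shows that
\[
\rho-x_1=-\nabla_{\overline T}\log p(T|X,\F)=\frac{\E[N^\perp|X,T,\F]}{\eta\kappa}.
\]
This vector is orthogonal to all functions of $(X,\F)$, so $\langle x,\rho\rangle=m$. Also $\langle w,\rho\rangle=\langle w,N^\perp\rangle/(\eta\kappa)=1$. Given $X$, the pair $(T,\F)$ reveals $V+\sqrt\eta N_1$, so that $\mmse(N^\perp|X,T,\F)=\kappa^2v(b^2/\tau,1/\eta)$. By \eqref{eq:vlow},
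\begin{equation}\label{eq:fisher}
F+m=\|\rho-x_1\|^2=u+\frac1\eta-\frac{v(b^2/\tau,1/\eta)}{\eta^2}\le u+\frac1{q_0}=\frac1{\bar q}.
\end{equation}

Write $x=x_1+m\rho/F+x_2$ and $w=\rho/F+w_2$. Then $x_2$ and $w_2$ are functions of $(T,\F)$ orthogonal to $\rho$. By \eqref{eq:phi} and \eqref{eq:key},
\[
\|Sx_2-w_2\|^2\le\|S(x-x_1)-w\|^2=\mmse(SX-T|\F)-S^2m\le d_u,
\]
where $d_u=\phi(\sigma)-\phi(\sigma-1/u)$. The last argument is positive when $\eta$ is small. Hence $2\langle x_2,w_2\rangle\ge S\|x_2\|^2-d_u/S\ge\bar q\|x_2\|^2-d_u$. Since $\langle x,y\rangle=\langle x,w\rangle$, we obtain, using \eqref{eq:fisher} twice,
\begin{align*}
\|y\|^2&\ge2\bar q\langle x,w\rangle-\bar q^2\|x\|^2\\
&=\frac{m\bar q}F\big(2-\bar q(F+m)\big)+2\bar q\langle x_2,w_2\rangle-\bar q^2\|x_2\|^2\\
&\ge\frac{m\bar q^2}{1-m\bar q}-\bar q\,d_u
\ \ge\ \frac{\bar q^2}{S-\bar q}-4\bar q^2\phi(\sigma)-\frac{d_u}u.
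\end{align*}
The last step uses $\bar q\le\min\{1/2,1/u\}$ and $0\le1/S-m\le\phi(\sigma)$. Integrating over $u\ge u_1$, with $r=1/u$, gives
\[
D(u_1)\le4q_0\,\phi(\sigma^*)+\int_0^{q_0/(3\omega)}\frac{\phi(\sigma)-\phi(\sigma-r)}r\,dr.
\]
As $u_1$ varies, $\sigma$ runs over an interval of length at least $\omega/3$ with right endpoint $\sigma^*$. The integral of $\phi(\sigma)-\phi(\sigma-r)$ over this interval is at most $r\phi(\sigma^*)$. So some $u_1$ satisfies $D(u_1)\le(4+\omega^{-2})q_0\phi(\sigma^*)$. Since $q_0\le2\eta$, this is at most $\omega\phi(\sigma^*)/(1+s)$ for small $\eta$, and \eqref{eq:leg1} proves the theorem. \eop

\subsection{The Phase-Fading Mesh Network}

We next bound the uncertainty in $A$ and $V$ from below. The term $J(2,0)$ measures how far the destination is from knowing the superposition $\Phi$.

\begin{thm}\label{thm:ent}
Let $P\ge1$ and $\ell\ge\max\{\ell_0,\log P\}$, and put $\beta=J(2,0)+e^{-\ell}$. For every code, both $\frac1n\ent(A|\G(1,0))$ and $\frac1n\ent(V|\G(1,0))$ are at least
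\[
\log(\pi eK)+\frac1K\Big[\sum_k\log a_k^2-(\CMAC-R_n)\Big]-C\ell^3\beta.
\]
\end{thm}

\emph{Proof:} \emph{Step 1: Knowing the superposition means knowing every relay input.} For $0<u\le1$ let
\[
\chi(u)=\sum_k\mmse\big(X_k\,\big|\,\G(2,0),\ \sqrt u\,X_\R+N''\big).
\]
The inputs do not depend on $H$. We can therefore apply Lemma~\ref{lem:phase} with $\theta$ the phase of $H_{k,i}$, $L_1=\sqrt2\,\Phi_i$ and $L_2=\sqrt2\,H_{k,i}X_{k,i}$, treating all the other observations as side information. Here $\partial_\theta L_1=\partial_\theta L_2=\jj L_2$. Summing over $k$, we get
\[
\sum_kh_k^2\,\E\Var X_{k,i}\le\E\Var\Phi_i+8\sum_kh_k^2\,\E[\Var\Phi_i\Var X_{k,i}].
\]
Estimating each variable by its own noisy observation shows that (F3) applies, with $s_1=1/u$ for $X_{k,i}$ and $s_2=1/2$ for $\Phi_i$. The time average of $\E\Var\Phi_i$ is at most $v_\Phi(2,0)\le\int_1^2v_\Phi(p,0)\,dp=J(2,0)$. Hence $\chi(u)\le C\ell\beta/u$. Also $\chi(u)\le KP$.

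Let $\HH=(\G(2,0),X_\R+N'')$. By (F1), the added observation carries $n\int_0^1\chi(u)\,du$ nats about $(Z,G)$. Split this integral at $u=e^{-\ell}/P$ and use \eqref{eq:mac}:
\begin{equation}\label{eq:H}
\tfrac1nI(Z,G;\HH)\le\CMAC-R_n+C\ell^2\beta.
\end{equation}
Put $\Delta=X_\R-\E[X_\R|\HH]$. Then
\begin{equation}\label{eq:Delta}
\frac1n\sum_i\E|\Delta_i|^2=\chi(1)\le C\ell\beta.
\end{equation}

\emph{Step 2: Making the relays independent.} Let $\Omega_k$ consist of everything that relay $k$ receives, namely $Y_k$ and row $k$ of $G$. Given $X$ and $G$, the map from $Z$ to $(Y_1,\dots,Y_K)$ is a triangular bijection that preserves volume, by strict causality.

Form $\tilde z_i$, $\Psi_i$ and $w_i$ from $(Z_i,G_i,\Delta_i,H_i)$ as in \eqref{eq:Psi}. Since
\[
\tilde z_{k,i}=Y_{k,i}-a_kX_i-\sum_{l\neq k}G_{kl,i}\,\E[X_{l,i}|\HH],
\]
the part $w_{k,i}$ is a function of $(\Omega_k,\HH)$. Given $\HH$, the density of $(\Omega_1,\dots,\Omega_K)$ is proportional to
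\[
\prod_i\exp\Big(-|\tilde z_i-G_i\Delta_i|^2-2|y_i'-H_i^{\mathsf T}\Delta_i|^2-|y_i''-\Delta_i|^2\Big),
\]
where $y_i'$ and $y_i''$ are functions of $\HH$. On expanding the squares, this becomes $\prod_i\Psi_i$ times a product of functions of the individual $\Omega_k$.

Draw $O_i$ from $\pi_1(\cdot|w_i)$, independently over $i$. By Lemma~\ref{lem:dec}(i), $\Omega_1,\dots,\Omega_K$ are independent given $(\HH,O)$.

Let $\mathcal P_i=(Z^{i-1},G^{i-1})$. Given $X$, this is equivalent to the pasts of all the $\Omega_k$, and it determines $X_{\R,i}$. So given $(\mathcal P_i,\HH,O)$, each $Z_{k,i}$ is a function of $\Omega_k$, the $Z_{k,i}$ are independent, and both $A_i$ and $V_i$ equal $\sum_ka_kZ_{k,i}$ plus a constant. The entropy power inequality and the arithmetic--geometric mean inequality give
\[
\ent\Big(\sum_ka_kZ_{k,i}\Big|\mathcal P_i,\HH,O\Big)\ge\log(\pi eK)+\frac1K\Big[\sum_k\log a_k^2-I(Z_i;\HH,O|\mathcal P_i)\Big].
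\]
By the chain rule, and because conditioning reduces entropy, the sum over $i$ of the left side is a lower bound on both $\ent(A|\G(1,0))$ and $\ent(V|\G(1,0))$.

\emph{Step 3: The cost of $O$.} By the chain rule,
\[
\sum_iI(Z_i;\HH,O|\mathcal P_i)=I(Z,G;\HH)+I(Z,G;O|\HH)-\sum_iI(G_i;\HH,O|\mathcal P_i,Z_i).
\]
The usual variational bounds on mutual information give
\begin{align*}
I(Z,G;O|\HH)&\le\sum_i\E\log\frac{\pi_1(O_i|w_i)}{\bar\pi(O_i)},\\
I(G_i;\HH,O|\mathcal P_i,Z_i)&\ge I(G_i;O_i|Z_i)\ge\E\log\frac{\pi_0(O_i|Z_i,G_i)}{\bar\pi(O_i)}.
\end{align*}
The second line uses the independence of $G_i$ and $(\mathcal P_i,Z_i)$, and then Lemma~\ref{lem:dec}(ii), which makes $\pi_0/\bar\pi$ a probability density for $G_i$. The terms $\bar\pi$ cancel. By Lemma~\ref{lem:dec}(iii), \eqref{eq:H} and \eqref{eq:Delta},
\[
\frac1n\sum_iI(Z_i;\HH,O|\mathcal P_i)\le\CMAC-R_n+C\ell^3\beta.
\]
With Step 2, this proves the theorem. \eop

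\section{Achievable Rates}\label{sec:ach}

We use the compress-and-forward scheme of \cite{KGG,OM}, in which every relay decodes the other relays that it hears. By \eqref{eq:delta}, $\delta$ is of order $P^{-1/K}$, and
\begin{equation}\label{eq:balance}
\CMAC-\RCF=\sum_k\log(a_k^2/\delta).
\end{equation}

\begin{thm}\label{thm:ach}
For all sufficiently large $P$, $\mathcal C\ge\RCF$.
\end{thm}

\emph{Proof:} All nodes use independent Gaussian codebooks, over many blocks. Put $Y_k'=a_kX+Z_k$ and $Y_0'=bX+Z_0$. In each block, relay $k$ decodes and subtracts the codewords of the relays that it hears, treating the source as noise, and so obtains $Y_k'$. It quantizes with the test channel $\hat Y_k=Y_k'+\sqrt{Q_k}N_k$, where $Q_k=\delta/(a_k^2-\delta)$, and sends a bin index of rate $r_k$ in the next block. The destination decodes and subtracts all the relay codewords, recovers $\hat Y_1,\dots,\hat Y_K$ in turn, and decodes the message.

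By the Berger--Tung and multiple access coding theorems \cite{EK}, this achieves
\[
I(X;Y_0',\hat Y_\R)=\log\Big(1+b^2+\sum_k\frac{a_k^2}{1+Q_k}\Big)=\RCF,
\]
provided that the rates
\[
r_k=I(\hat Y_k;Y_k'|Y_0',\hat Y_1,\dots,\hat Y_{k-1})=\tfrac1K\log P+O(1)
\]
satisfy the multiple access constraints at every receiver. The right side of each constraint is $\log P+O(1)$. So every constraint that involves at most $K-1$ relays holds strictly for large $P$, and this includes all the constraints at the relays. By \eqref{eq:balance},
\[
\sum_kr_k=I(X;\hat Y_\R|Y_0')+\sum_k\log(1+1/Q_k)=\CMAC-\log(1+b^2),
\]
so the remaining constraint, the sum constraint at the destination, holds with equality. An arbitrarily small increase in the $Q_k$ makes it strict. \eop

\section{The Capacity of the Phase-Fading SSMRSD Mesh Network}\label{sec:cap}

\begin{thm}\label{thm:cap}
Consider the phase-fading network of Section~\ref{sec:model}, with $K\ge1$ relays, gains $a_k,b,h_k>0$, and arbitrary $g_{kl}\ge0$. There are $c>0$ and $P_0$, depending only on $K$ and the gains, such that
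\[
\RCF\le\mathcal C\le\RCF+\exp\big(-cP^{1/(4K)}\big)\qquad\text{for all }P\ge P_0,
\]
where $\RCF$ is given by \eqref{eq:delta}.
\end{thm}

\emph{Proof:} The lower bound is Theorem~\ref{thm:ach}. For the upper bound, take $\eta$ from Theorem~\ref{thm:est}, and let $P$ be so large that $K\delta\le\min\{\eta,s\}$. Let $\ell\ge\max\{\ell_0,\log P\}$; it will be chosen at the end. Consider a code with $R_n\ge\RCF$. By Theorem~\ref{thm:ent} and \eqref{eq:balance}, both $\frac1n\ent(A|\G(1,0))$ and $\frac1n\ent(V|\G(1,0))$ are at least $\log(\pi e\nu_0)$, where
\begin{equation}\label{eq:nu0}
\nu_0=K\delta\,\exp\big(-C\ell^3(J(2,0)+e^{-\ell})\big)\le\eta.
\end{equation}

\emph{Step 1: The choice of $\nu$.} For $0\le t\le1/\eta$, write $v(t)$, $v_A(t)$, $v_\Phi(t)$ and $J(t)$ for the values at $(p,t)$ with $p=\min\{1+t,2\}$. Both $A$ and $V$ are functions of $(Z,G,X,H)$. So passing from $\G(1,0)$ to $\G(p,t)$ lowers their entropies by at most $nJ(t)$, and (F2) gives $v(t),v_A(t)\ge\nu_0e^{-J(t)}$. Put
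\[
E_0=\max_{0\le t\le1/\eta}\big[J(t)-\log(1+t\nu_0)\big]\ge0,\qquad\nu=\nu_0e^{-2E_0}.
\]
Since $e^{2E_0}\ge2e^{E_0}-1$ and $t\le1/\nu_0$, we have $1/\nu+t\ge e^{E_0}(1/\nu_0+t)$. Hence
\begin{equation}\label{eq:both}
v(t)\ge\bar v_\nu(t),\qquad v_A(t)\ge\bar v_\nu(t)\qquad(0\le t\le1/\eta).
\end{equation}
Theorem~\ref{thm:est} therefore applies, and gives
\begin{equation}\label{eq:applied}
R_n\le\log(1+s-\nu)-c\Lambda,\qquad\Lambda=\int_0^1(v-\bar v_\nu)\,dt\ge0.
\end{equation}

\emph{Step 2: All the losses are controlled by $\Lambda$.} Let
\[
E_1=J(1/\eta)-\log(1+\nu/\eta)=\int_0^{1/\eta}(v-\bar v_\nu)\,dt+\int_0^1v_\Phi\,dt.
\]
By \eqref{eq:both}, $J(t)-\log(1+t\nu)$ is nondecreasing, so $E_0\le E_1$. By \eqref{eq:vlow},
\[
J(2,0)=J(2,1/\eta)-\int_0^{1/\eta}v(2,t)\,dt\le E_1.
\]
The map $x\mapsto x/(1+rx)$ is increasing and $1$-Lipschitz. So (F2) and \eqref{eq:both} show that $v-\bar v_\nu$ is nonincreasing, and the first integral in $E_1$ is at most $\Lambda/\eta$.

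For the second integral, replace $H_i$ by $e^{\jj\theta}H_i$, which preserves its law, and apply Lemma~\ref{lem:phase} to the observations in $\G(p,t)$ at time $i$. Here $|B_\theta\xi|^2=p|\Phi_i|^2+t|A_i-b\Phi_i|^2$, so we may take $L_1=A_i$ and $L_2=-tb\Phi_i$. We obtain
\[
|\E\re\Cov(A_i,\Phi_i)|\le4tb\,\E[\Var A_i\Var\Phi_i].
\]
Since $A_i-\alpha X_i$ is Gaussian with variance $\alpha$, (F3) applies with $s_1=\alpha$ and $s_2=1$. Thus
\[
v\ge v_A+b^2v_\Phi-16\alpha b^2t\,(\ell v_\Phi+e^{-\ell}).
\]
Let $t_1=1/(32\alpha\ell)$, which is at most $1$ if $\ell_0$ is large. For $t\le t_1$, this inequality and \eqref{eq:both} give $v_\Phi\le2(v-\bar v_\nu)/b^2+e^{-\ell}$. As $v_\Phi$ is nonincreasing,
\[
\int_0^1v_\Phi\,dt\le\frac1{t_1}\int_0^{t_1}v_\Phi\,dt\le C\ell\Lambda+e^{-\ell}.
\]
Altogether, $E_0$ and $J(2,0)$ are both at most $C\ell\Lambda+e^{-\ell}$.

\emph{Step 3: Conclusion.} By \eqref{eq:nu0} and $1-e^{-x}\le x$, we have $0\le K\delta-\nu\le C\delta\ell^4(\Lambda+e^{-\ell})$. Since $1+s-K\delta\ge1$, \eqref{eq:applied} yields
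\[
R_n\le\RCF+C\delta\ell^4(\Lambda+e^{-\ell})-c\Lambda.
\]
Choose $\ell$ so that $C\delta\ell^4=\min\{c,1\}$. Then $\ell$ is of order $P^{1/(4K)}$, so it is admissible for large $P$, and $R_n\le\RCF+e^{-\ell}$. This holds for every block length, and the theorem follows. \eop

\section{The Effect of Relay Power}\label{sec:power}

For large $P$ the cut-set bound equals $\log(1+s)$, which is the complex form of the limit in \cite{OM}. Solving \eqref{eq:delta} for small $\delta$ gives the rate at which the capacity approaches it.

\begin{cor}\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:cap}, $\mathcal C-\RCF=O(P^{-m})$ for every $m$, and
\[
\log(1+s)-\mathcal C=\frac K{1+s}\left(\frac{(1+s)\prod_ka_k^2}{P\sum_kh_k^2}\right)^{1/K}\big(1+O(P^{-1/K})\big).
\]
Hence, as $\varepsilon\to0$, the relay power needed to come within $\varepsilon$ of the cut-set bound is asymptotic to
\[
\Big(\frac K\varepsilon\Big)^K\frac{\prod_ka_k^2}{(1+s)^{K-1}\sum_kh_k^2}.
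\]
\end{cor}

For one relay, \eqref{eq:delta} gives the classical rate
\[
\RCF=\log\Big(1+b^2+\frac{a_1^2h_1^2P}{1+a_1^2+b^2+h_1^2P}\Big).
\]
The computations in \cite{OM} show that a single relay comes close to the limit with moderate power. Corollary~\ref{cor:gap} shows that under phase fading the approach is much slower with several relays, whatever the code. Halving a small gap costs about $3K$~dB of relay power.

\begin{remark}
The gains $g_{kl}$ do not appear in $\RCF$. Thus the ability of the relays to hear one another changes no term in the expansion of $\mathcal C$ in powers of $P^{-1/K}$. The same is true of their knowledge of the source codebook, which the scheme of Theorem~\ref{thm:ach} does not use.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:est} also applies to fixed gains, but the rest of the converse does not. With fixed and known phases, the relays can align their signals and try to deliver the sum $A$ directly, as in computation over multiple access channels \cite{NG}. We make no claim about the capacity of that model.
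\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the capacity of the phase-fading SSMRSD mesh network, for any fixed number of relays and nonzero source and destination gains, to all orders in the relay power. To this accuracy, the relays can do no better than to cancel each other's signals, quantize separately with $a_k^2Q_k/(1+Q_k)$ equal across relays, and send bin indices. The threshold $P_0$ and the exponent $1/(4K)$ have not been optimized. It remains open whether the remainder in Theorem~\ref{thm:cap} vanishes, and what happens when several sources share the relays.

\appendix

\section{Proof of Lemma~\ref{lem:dec}}\label{app}

The output $o$ is either a vector of signs or a dyadic cube. The signs account for the first-order part of $\Psi$, and the cubes for the rest. All estimates below are uniform in $H$. Put
\[
\varepsilon=e^{-\ell},\qquad M=\sqrt{2K\ell},\qquad L=8M\big(1+\max g_{kl}\big),\qquad\gamma=\sum_{k\ne l}g_{kl}^2+2\sum_kh_k^2.
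\]
Let $r$ index the real and imaginary parts for each ordered pair $k\ne l$. Let $\zeta_r(z)$ and $\Delta_r$ be the corresponding parts of $\overline{G_{kl}}z_k$ and of $\Delta_l$, and put $\zeta_r=\zeta_r(\tilde z)$. Then $\re(\tilde z^*G\Delta)=\sum_r\zeta_r\Delta_r$. We regard $w$ as a point of $\mathbb R^d$, where $d=4K+K(K-1)$, with periodic dependence on the phases.

\textbf{Signs.} With $\varphi(x)=\min\{1,(2-x)_+\}$, define the cutoff
\[
\psi(w)=\prod_k\varphi\big(|\tilde z_k|/(2M)\big)\,\varphi\big(8L|\Delta_k|\big).
\]
On its support, $|\zeta_r|/L\le1/2$ and $2L|\Delta_r|\le1/2$. For a vector $\sigma=(\sigma_r)$ of signs, set
\begin{equation}\label{eq:signs}
\pi_1(\sigma|w)=\frac{(1-\varepsilon)\,\psi(w)\,e^{-\gamma|\Delta|^2}}{\Psi(w)}\prod_r\frac{(1+\sigma_r\zeta_r/L)(1+2L\sigma_r\Delta_r)}2.
\end{equation}
These outputs satisfy (i). Their total probability is
\[
1-\lambda(w)=(1-\varepsilon)\,\psi(w)\,e^{|G\Delta|^2+2|H^{\mathsf T}\Delta|^2-\gamma|\Delta|^2}\prod_r(1+2\zeta_r\Delta_r)e^{-2\zeta_r\Delta_r}\le1-\varepsilon.
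\]
Thus $\varepsilon\le\lambda\le1$. The formula also shows that $\lambda$ is $C\ell$-Lipschitz on $\mathbb R^d$.

\textbf{Cubes.} A half-open dyadic cube of side $2^{-m}$, $m\ge0$, has level $m$. For such a cube $Q$ let $\theta(Q)=\inf_Q\lambda\Psi$. Let $Q^-$ be its parent, with $\theta(Q^-)=0$ at level $0$. Set
\[
\pi_1(Q|w)=\mathbf 1\{w\in Q\}\,\frac{\theta(Q)-\theta(Q^-)}{\Psi(w)}.
\]
By continuity these numbers sum to $\lambda(w)$, so $\pi_1$ is a probability kernel. The indicator of a cube is a product, so (i) holds for these outputs too.

On the level-$0$ cube containing $w$, the function $\log(\lambda\Psi)$ is Lipschitz with constant $C(1+|w|)^2+C\ell/\varepsilon$. Given $w$, and given that the output is a cube, its level therefore exceeds $m$ with probability at most $C\big((1+|w|)^2+\ell/\varepsilon\big)2^{-m}$. So its mean level is at most $C(\ell+\log(1+|w|))$.

\textbf{The reference kernel.} For a cube $Q$ of level $m$, inside the unit cube with corner $(n_1,\dots,n_d)\in\mathbb Z^d$, let $\pi_0(Q|z,G)$ be proportional to $2^{-m(d+1)}\prod_j(1+|n_j|)^{-2}$, with total mass $\varepsilon$ over all cubes. For signs, let
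\[
\pi_0(\sigma|z,G)=(1-\varepsilon)\prod_r\frac{1+\sigma_r\zeta_r(z)\mathbf 1\{|z|\le M\}/L}2.
\]
The phases of different links are independent. For one link, the real part of $\overline{G_{kl}}z_k$, its imaginary part, and their product all have mean zero. So the average of $\pi_0(\sigma|z,G)$ over $G$ is $(1-\varepsilon)2^{-2K(K-1)}$, which proves (ii).

\textbf{The divergence.} Since $\pi_1\le1$, the cubes contribute at most
\begin{equation}\label{eq:cubes}
\sum_Q\pi_1(Q|w)\log\frac1{\pi_0(Q|z,G)}\le C\lambda(w)\big(\ell+\log(1+|w|)\big).
\end{equation}

Consider first the event $\mathcal T=\{|z|\le M,\ |\Delta|\le1/(8L)\}$. On it, $|\tilde z_k|\le2M$ for large $\ell$, so $\psi=1$ and $|w|\le C\ell$. Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, we have $\lambda\le\varepsilon+C\ell|\Delta|^2$. Thus \eqref{eq:cubes} is at most $C\ell^2(|\Delta|^2+\varepsilon)$.

On $\mathcal T$, comparing \eqref{eq:signs} with $\pi_0$ factor by factor gives $|\pi_1(\sigma)/\pi_0(\sigma)-1|\le C\sqrt\ell\,|\Delta|$. Now $x\log x\le(x-1)+(x-1)^2$, and $\sum_\sigma\pi_1(\sigma)\le1-\varepsilon=\sum_\sigma\pi_0(\sigma)$. So the signs contribute at most $C\ell|\Delta|^2$.

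Outside $\mathcal T$, the signs contribute at most $C$, because $\pi_0(\sigma)$ is bounded below by a constant, and \eqref{eq:cubes} is at most $C(\ell+|z|+|\Delta|^2)$. Finally, $\Pr\{|z|>M\}\le Ke^{-2\ell}$, so that
\[
\Pr(\mathcal T^c)\le Ke^{-2\ell}+64L^2\,\E|\Delta|^2,\qquad
\E\big[|z|\mathbf 1_{\mathcal T^c}\big]\le M\Pr(\mathcal T^c)+Ke^{-\ell}.
\]
Since $L^2\le C\ell$, adding the contributions proves (iii). \eop

\end{document}
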